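# A Convergent Method for Nonsmooth DC Programming and the Best Rate Compatible with Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsmooth difference of convex (DC) problems with bounded level sets, the aggregate subgradient method of Bagirov, Taheri, Joki, Karmitsa and Mäkelä has only critical limit points. We give a deterministic method, based on the same oracle, whose whole sequence of iterates converges to a global minimizer whenever one exists. No Łojasiewicz-type assumption is needed. In fixed dimension $n\ge2$, its criticality residual after $N$ oracle calls is $O(N^{-2/(n-1)})$ up to a logarithmic factor, with a constant depending on the instance. The logarithm is absent when both DC components have locally Lipschitz gradients. The exponent is optimal: every method, even a randomized one, that guarantees a faster rate has nonconvergent iterates on some smooth instance. The new method is not monotone, and its interest is theoretical.

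**Keywords:** DC optimization, Nonsmooth optimization, Convergence of iterates, Oracle complexity

## 1 Introduction

Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex and possibly nonsmooth, where $n\ge2$. We study the problem

$$\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n.\end{cases}\tag{1}$$

The main result of Bagirov et al. [3, Theorem 2] concerns their aggregate subgradient method. If the level sets of $f$ are bounded and the tolerances are driven to zero, then each limit point $x^*$ of the iterates is *critical*, that is, $\partial f_1(x^*)\cap\partial f_2(x^*)\ne\emptyset$. The theorem gives neither convergence of the iterates nor a rate.

Other DC methods offer more in several respects. Clarke stationarity is obtained in [12], and directional stationarity in [9, 10, 15, 17]. Dimension-free rates are proved in [1, 13]. Convergence of the whole sequence is known under Łojasiewicz-type assumptions [4, 14]. Without such assumptions even gradient trajectories can fail to converge [2].

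In fixed dimension, stationary points of smooth functions can be located by trapping them in shrinking boxes. On a cube this takes $O(\varepsilon^{-(n-1)/2})$ calls [6, 11]. A variant for nonsmooth weakly convex functions has the exponent $n-1$ [16]. Trapping is essentially optimal among methods with logarithmically many parallel rounds [19]. Sequential methods are faster for $n\ge4$ [6], and their optimal exponents are studied in [20]. These bounds concern one prescribed accuracy, and they do not say whether the points returned for successive accuracies converge.

Here we determine, up to a logarithm, which rates are compatible with convergence.

- If Problem (1) has a solution, then our method converges to a solution, and its residual is $O(N^{-2/(n-1)})$ up to a logarithm (Theorem 1).
- No method that converges on all instances with bounded level sets can guarantee a rate of smaller order than $N^{-2/(n-1)}$ (Theorem 2). In particular, no modification of the method of [3] can have both convergent iterates and a polynomial rate whose exponent is independent of $n$.

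Convergence alone is easy to arrange by grid search (Proposition 2). The contribution is to combine it with this rate and to prove that the exponent cannot be improved. We know of no earlier result of this kind, even for smooth functions.

Section 2 presents the method and its analysis. Section 3 proves the lower bound, and Section 4 lists what remains open.

We write $B(x;r)$ for the closed Euclidean ball, $D(c;s)=c+[-s,s]^n$ for a cube, and "bd" for the boundary. As in [3], let

$$Q_{1\tau}(x)=\operatorname{conv}\bigcup_{\|d\|=1}\partial f_1(x+\tau d),\qquad\tau>0.$$

This set is convex and compact [3, Proposition 1]. The stopping test of [3] certifies that $\tau$ and the distance from $Q_{1\tau}(x)$ to $\partial f_2(x)$ are both small. Accordingly, we use the *residual*

$$\theta(x)=\inf_{\tau>0}\big\{\tau+\operatorname{dist}\big(\partial f_2(x),Q_{1\tau}(x)\big)\big\}.$$

If $f_1=\frac12\|\cdot\|^2$ and $f_2$ is differentiable, then $Q_{1\tau}(x)=B(x;\tau)$, and so

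$$\theta(x)=\|\nabla f(x)\|.\tag{2}$$

An *oracle call* at $x$ returns $f_1(x)$, $f_2(x)$ and an arbitrary subgradient of each component. A *method* makes calls one after another and reports a point $x^{[N]}$ after $N$ calls. Its queries and reports are measurable functions of the earlier answers and, possibly, of a random seed. Only oracle calls are counted.

## 2 The anchored trapping method

By a *face* we mean an $(n-1)$-dimensional box with edges parallel to the coordinate axes. The first ingredient is a bundle procedure that minimizes a DC function over a face. Its use of a net in the variable "subgradient plus a multiple of the point" goes back to Dudley's approximation of convex bodies [8].

Let $H$ be a face of diameter $\Delta$, let $\varphi$ be a known finite convex function, and put $g=f_1+\varphi$. Identify the hyperplane of $H$ with $\mathbb R^{n-1}$, with the origin at the center of $H$. Restrict all functions to this hyperplane and project subgradients onto it. Let $u_0,v_0$ be the subgradients of $g,f_2$ obtained at the origin. For $\eta>0$ define

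$$E=\max\Big\{\eta,\ \max_{y\in\{-2\Delta,2\Delta\}^{n-1}}\big[(g+f_2)(y)-(g+f_2)(0)-\langle u_0+v_0,y\rangle\big]\Big\}.\tag{3}$$

**Proposition 1 (face search).** A point $p\in H$ with $(f+\varphi)(p)\le\min_H(f+\varphi)+\eta$ can be found deterministically with at most $C_n(E/\eta)^{(n-1)/2}$ calls, where $C_n$ depends only on $n$.

*Proof.* Computing $E$ takes $2^{n-1}+1$ calls. The errors of the linearizations of $g$ and $f_2$ at the origin are convex and nonnegative. Hence each is at most $E$ on $[-2\Delta,2\Delta]^{n-1}$. This cube contains $B(y;\Delta)$ for every $y\in H$. The subgradient inequality therefore gives

$$\|u-u_0\|\le E/\Delta,\qquad\|v-v_0\|\le E/\Delta$$

for all $y\in H$, $u\in\partial g(y)$ and $v\in\partial f_2(y)$. Put $\mu=E/\Delta^2$ and $\rho=\sqrt{\mu\eta}$. Then

$$u+\mu y\in B(u_0;2E/\Delta),\qquad v+\mu y\in B(v_0;2E/\Delta).\tag{4}$$

By a volume comparison, a subset of either ball with mutual distances greater than $\rho$ has at most $K=(4\sqrt{E/\eta}+1)^{n-1}$ points. Let $W$ be a maximal such subset of the second ball.

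We keep one bundle of linearizations of $g$, initially containing the one at the origin, and denote their maximum by $\check g$. For each $w\in W$ in turn, compute

$$y=\operatorname*{argmin}_{y'\in H}\Big\{\check g(y')+\frac\mu2\|y'\|^2-\langle w,y'\rangle\Big\}$$

and call the oracle at $y$. If $g(y)>\check g(y)+\eta/2$, add the linearization at $y$ to the bundle and repeat (a *null step*). Otherwise set $y_w=y$ and pass to the next $w$. Return the point $y_w$ with the least value of $g-f_2$.

Suppose that $(y,u)$ enters the bundle after $(y',u')$. Then

$$g(y)>g(y')+\langle u',y-y'\rangle+\eta/2,\qquad g(y')\ge g(y)+\langle u,y'-y\rangle.$$

Adding these inequalities gives $\langle u-u',y-y'\rangle>\eta/2$. Consequently,

$$\|(u+\mu y)-(u'+\mu y')\|^2\ge4\mu\langle u-u',y-y'\rangle>\rho^2.$$

By (4) there are at most $K$ null steps in total. Since also $|W|\le K$ and $E\ge\eta$, the bound on the number of calls follows.

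Let $y^*$ minimize $g-f_2$ over $H$ and let $v\in\partial f_2(y^*)$. By (4) and the maximality of $W$, some $w\in W$ satisfies $\|w-v-\mu y^*\|\le\rho$. Put $z=y_w-y^*$. The definition of $y_w$ and the inequality $\check g\le g$ yield

$$g(y_w)-g(y^*)\le\langle w-\mu y^*,z\rangle-\frac\mu2\|z\|^2+\frac\eta2.$$

Subtracting $f_2(y_w)-f_2(y^*)\ge\langle v,z\rangle$, we obtain

$$(g-f_2)(y_w)-(g-f_2)(y^*)\le\rho\|z\|-\frac\mu2\|z\|^2+\frac\eta2\le\frac{\rho^2}{2\mu}+\frac\eta2=\eta.\qquad\square$$

The second ingredient is a convergent sequence of *anchors*. It is a form of the classical leftmost-branch selection from computability theory. Fix a continuous surjection $\gamma:[0,\infty)\to\mathbb R^n$, that is, a space-filling curve. For $k\ge1$ put

$$Z_k=k^{-1}\mathbb Z^n\cap D(0;k),\qquad A_k=\Big\{x\in Z_k:\ f(x)\le\min_{Z_k}f+k^{-1/2}\Big\},$$

$$t_k=\min\big\{t\ge0:\ \operatorname{dist}(\gamma(t),A_k)\le\sqrt n/k\big\},\qquad a_k=\gamma(t_k).\tag{5}$$

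**Proposition 2.** If $f$ attains its infimum $f_*$, then $\{a_k\}$ converges to a global minimizer.

*Proof.* Let $t^*$ be the least $t$ with $f(\gamma(t))=f_*$. For large $k$, some point of $Z_k$ lies within $\sqrt n/k$ of $\gamma(t^*)$. Since $f$ is locally Lipschitz, its value there is $f_*+O(1/k)$. Thus $\min_{Z_k}f\to f_*$, and this point belongs to $A_k$ for large $k$. Hence $t_k\le t^*$ eventually.

It follows that $\{a_k\}$ is bounded, and (5) gives $f(a_k)\to f_*$. Every limit point $t$ of $\{t_k\}$ therefore satisfies $f(\gamma(t))=f_*$, so $t\ge t^*$. We conclude that $t_k\to t^*$. $\square$

The anchors carry no useful bound on the residual. Algorithm 1 looks near the anchor for a small cube containing a point that is almost as good as the whole boundary. It then shrinks this cube. The shrinking follows the trapping idea of [6, 11]. Errors are absorbed by accumulating small convex penalties, as in proofs of variational principles [5].

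---

**Algorithm 1: Anchored trapping method.**

**Outer iteration.** For $k=1,2,\dots$ perform Steps 1–6 with

$$\eta_j=2^{-k-j}j^{-2},\qquad\lambda_j=5\cdot2^{-k}j^{-2},\qquad j=1,\dots,k.$$

**Step 1** *(Anchor).* Compute $a_k$ by (5) and evaluate $f(a_k)$.

**Step 2** *(Tests).* For $j=1,\dots,k$ choose $c_j\in2^{-j}\mathbb Z^n$ with $a_k\in D(c_j;2^{-j-1})$. Apply the face search, with $\varphi=0$ and accuracy $\eta_j$, to all facets of $D(c_j;2^{-j})$ and of $D(c_j;2^{1-j})$. Let $p_j$ and $p_j'$ be the best points returned for the first and the second cube. Call $j$ *admissible* if

$$\text{(a)}\ \ f(a_k)\le f(p_j)\qquad\text{or}\qquad\text{(b)}\ \ f(p_j)\le f(p_j')+\eta_j.$$

**Step 3** *(Initial box).* If no index is admissible, set $x_k=a_k$ and end this outer iteration. Otherwise let $j=j_k$ be the largest admissible index. If (a) holds, set $z=a_k$ and $P=D(c_j;2^{-j})$. If not, set $z=p_j$ and $P=D(c_j;2^{1-j})$. Put $\varphi=\lambda_j\|\cdot-z\|$.

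**Inner iteration.** For $i=j_k+1,\dots,k$ perform Steps 4 and 5.

> **Step 4** *(Search).* Apply the face search, with the current $\varphi$ and accuracy $\eta_i$, to every nonempty section of $P$ obtained by fixing one coordinate at a value in $2^{-i}\mathbb Z$. Among $z$ and the returned points, take one with the least value of $f+\varphi$ as the new $z$.
>
> **Step 5** *(Shrinking).* Choose $c\in2^{-i}\mathbb Z^n$ with $z\in D(c;2^{-i-1})$. Replace $P$ by $P\cap D(c;2^{-i})$ and add $\lambda_i\|\cdot-z\|$ to $\varphi$.

**Step 6.** Set $x_k=z$.

---

The reported point $x^{[N]}$ is the last iterate completed within $N$ calls, or the origin if there is none. The algorithm needs neither a Lipschitz constant nor a bound on the solution set.

**Proposition 3.** If some index is admissible at iteration $k$, then $\|x_k-a_k\|_\infty\le3\cdot2^{-j_k}$ and

$$\operatorname{dist}\big(v,Q_{1\tau}(x_k)\big)\le9\cdot2^{-k}\qquad\forall\,v\in\partial f_2(x_k),\ \ \forall\,\tau\ge4\sqrt n\,2^{-k}.\tag{6}$$

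*Proof.* The first claim holds because $x_k\in D(c_{j_k};2^{1-j_k})$. For the second, we show that after Step 3, and after each execution of Step 5,

$$z\in P\quad\text{and}\quad(f+\varphi)(z)<(f+\varphi)(x)\quad\forall\,x\in\operatorname{bd}P.\tag{7}$$

In both cases of Step 3 we have $f(z)\le\min_{\operatorname{bd}P}f+2\eta_j$ and $\operatorname{dist}(z,\operatorname{bd}P)\ge2^{-j-1}$. Since $\lambda_j2^{-j-1}=\frac52\eta_j$, property (7) follows.

Step 4 preserves (7). It also ensures that $f+\varphi\ge(f+\varphi)(z)-\eta_i$ on every searched section. The penalty added in Step 5 is nonnegative and vanishes at $z$, so the strict inequality survives on the old boundary. Any other boundary point of the new box lies on a searched section, at distance at least $2^{-i-1}$ from $z$. The added penalty at such a point is at least $\frac52\eta_i$. This proves (7).

At Step 6 the box has diameter at most $4\sqrt n\,2^{-k}$, and $z$ is interior to it by (7). The Lipschitz constant of $\varphi$ is at most $\sum_j\lambda_j<9\cdot2^{-k}$. Take $v$ and $\tau$ as in (6), and any unit vector $d$. There is $t\in(0,\tau]$ with $z+td\in\operatorname{bd}P$. For $u\in\partial f_1(z+\tau d)$, convexity and (7) give

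$$\langle u-v,d\rangle\ge\frac{f_1(z+td)-f_1(z)}t-\frac{f_2(z+td)-f_2(z)}t\ge-9\cdot2^{-k}.$$

Let $\xi$ be the element of least norm in $Q_{1\tau}(z)-v$. If $\xi\ne0$, then for $d=-\xi/\|\xi\|$ the left-hand side is at most $-\|\xi\|$. Hence $\|\xi\|\le9\cdot2^{-k}$. $\square$

Note that (6) is the stopping test of [3], satisfied for every subgradient of $f_2$ rather than for one.

**Theorem 1.** Let $n\ge2$ and suppose that Problem (1) has a solution, as is the case when $f$ has a nonempty bounded level set. Then Algorithm 1 has the following properties.

1. The whole sequence $\{x_k\}$ converges to a global minimizer of $f$.
2. The bound (6) holds for all sufficiently large $k$.
3. As $N\to\infty$,
$$\theta(x^{[N]})=O\Big(N^{-\frac2{n-1}}(\log N)^{\frac{2n}{n-1}}\Big).$$
If $f_1$ and $f_2$ have locally Lipschitz gradients, then $\theta(x^{[N]})=O(N^{-2/(n-1)})$.

The implied constants may depend on $n$, $f_1$ and $f_2$.

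*Proof.* By Proposition 2, $a_k\to x^*$ with $f(x^*)=f_*$. We claim that each fixed $j$ is admissible for all large $k$. Since $\{a_k\}$ is bounded, the center $c_j$ takes only finitely many values $c$ as $k$ varies. For each of them, let $m(c)$ be the minimum of $f$ on $\operatorname{bd}D(c;2^{-j})$.

- If $m(c)>f_*$, then $f(a_k)<m(c)\le f(p_j)$ for all large $k$ with $c_j=c$. So (a) holds.
- If $m(c)=f_*$, then $f(p_j)\le f_*+\eta_j\le f(p_j')+\eta_j$ whenever $c_j=c$. So (b) holds.

This proves the claim. Hence $j_k$ is defined for large $k$ and tends to infinity. Assertions 1 and 2 now follow from Proposition 3.

It remains to count calls. Step 1 uses $O(k^{2n})$ of them. For each $j\le k$, iteration $k$ performs at most $13n$ face searches of accuracy $\eta_j$: $4n$ in Step 2 and at most $9n$ in Step 4. The edges of these faces have length at most $2^{3-j}$. All points used by the searches lie within a bounded distance of the anchors, and thus in one compact convex set. On a neighborhood of this set $f_1$ and $f_2$ are Lipschitz.

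It follows that $E=O(2^{-j})$ in (3), so $E/\eta_j=O(j^22^k)$. By Proposition 1, iteration $k$ uses $O(k^n2^{k(n-1)/2})$ calls. The same bound holds for the first $k$ iterations together.

If the gradients are locally Lipschitz, then $f_1+f_2$ contributes $O(4^{-j})$ to (3), while $\varphi$ contributes $O(2^{-k-j})$. Since $j\le k$, we get $E/\eta_j=O(j^22^{k-j})$. The series $\sum_j(j^22^{-j})^{(n-1)/2}$ converges, so the first $k$ iterations use $O(2^{k(n-1)/2})$ calls.

Finally, let $x^{[N]}=x_k$ with $N$ large. By (6), $\theta(x_k)=O(2^{-k})$. Since iteration $k+1$ is unfinished, $N=O(k^n2^{k(n-1)/2})$, that is,

$$2^{-k}=O\big((k^n/N)^{2/(n-1)}\big).$$

If $k\le2\log_2N$, this is the asserted bound. Otherwise $2^{-k}\le N^{-2}$, which is stronger. For locally Lipschitz gradients the factor $k^n$ is absent. $\square$

## 3 Optimality of the rate

Throughout this section, $\{r_N\}$ is a sequence of positive numbers such that

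$$\liminf_{N\to\infty}\ r_NN^{2/(n-1)}=0.\tag{8}$$

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. We construct a random smooth function with nested valleys parallel to the $t$-axis. Their floors slope alternately towards $t=1$ and $t=-1$. Each valley stays hidden for so long that a fast method has to report a point near the low end of the preceding one. Hidden valleys were used for lower bounds by Vavasis [18], and the simulation in Proposition 6 is a standard argument; see, for example, [7].

For a closed ball or interval $J$, let $2J$ be the concentric one of twice the radius. Fix an even smooth function $h:\mathbb R\to[2,3]$ with bounded first and second derivatives, such that $h'=0$ on $[0,\frac14]$ and $h'>0$ on $(\frac14,\infty)$.

**The valleys.** Let $Y_0\subset\mathbb R^{n-1}$ be the ball with center $c_0=0$ and radius $\rho_0=1$. Stage $i\ge0$ of the construction uses a positive integer $N_i$, to be chosen below, and the numbers

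$$m_i=2^{i+2}N_i,\qquad\rho_{i+1}=\frac{\rho_i}{9\sqrt n}\,m_i^{-1/(n-1)},\qquad s_i=\rho_{i+1}^2.\tag{9}$$

In particular, $s_i\le1$ and $s_{i+1}\le s_i/6$.

The interior of $Y_i=B(c_i;\rho_i)$ contains $m_i$ disjoint closed balls of radius $2\rho_{i+1}$. To see this, take the concentric cube of edge $\rho_i/\sqrt n$ and divide each edge into $\lceil m_i^{1/(n-1)}\rceil$ equal parts. Choose $Y_{i+1}=B(c_{i+1};\rho_{i+1})$ so that $2Y_{i+1}$ is uniformly distributed among these $m_i$ balls.

**The floors.** Independently, stage $i$ chooses nested intervals, whose dependence on $i$ we suppress. Let $J_0=(-1)^i+[-\frac14,\frac14]$. For $l=1,\dots,N_i+1$, choose $J_l$ so that $2J_l$ is uniformly distributed among $m_i$ disjoint nondegenerate closed subintervals of $J_{l-1}$, determined by $J_{l-1}$. Put $I_i=J_{N_i+2}=J_{N_i+1}$.

For $0\le l\le N_i+1$, let $b_l:\mathbb R\to[0,1]$ be a smooth function, determined by $J_l$ and $J_{l+1}$, which equals $1$ on $J_{l+1}$ and vanishes outside $2J_l$. In the interior of $2J_l$ we require $b_l'>0$ to the left of $J_{l+1}$ and $b_l'<0$ to the right. Define

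$$G_i(y,t)=h\big(t-(-1)^i\big)-\epsilon_i\Big(\sum_{l=0}^{N_i}b_l(t)+b_{N_i+1}(t)\,e^{-\|y-c_{i+1}\|^2}\Big).$$

There are only finitely many outcomes up to stage $i$. So we can fix a nonrandom $\epsilon_i>0$ for which the subtracted term, its gradient and its Hessian always have norm at most $1$. The following properties hold.

- **(G1)** $1\le G_i\le3$, and $\|\nabla G_i\|,\|\nabla^2G_i\|\le C_0$ for an absolute constant $C_0$.
- **(G2)** $\partial_tG_i$ is negative to the left of $I_i$ and positive to the right. Moreover, $|\partial_tG_i|\ge|h'(t-(-1)^i)|$.
- **(G3)** $\nabla_yG_i$ is a nonnegative multiple of $y-c_{i+1}$. The multiplier is positive if $t\in I_i$.

For (G2), observe that on either side of $I_i$ the $t$-derivatives of all summands of $G_i$ have the same weak sign. The first is nonzero outside $J_0$, and $b_l'\ne0$ on $J_l\setminus J_{l+1}$.

**The function.** Let $\psi(r)$ equal $1$ for $r\le1$, $\cos^2(\pi(r-1)/2)$ for $1\le r\le2$, and $0$ for $r\ge2$. Then $\psi'$ is Lipschitz, $|\psi'|\le2$, and

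$$|\psi'|\ge2(1-\psi)\quad\text{wherever }\psi\ge\tfrac12.\tag{10}$$

Put $\psi_0\equiv1$ and $\psi_i(y)=\psi(\|y-c_i\|/\rho_i)$ for $i\ge1$. With

$$q(y,t)=\tfrac12(\|y\|-1)_+^2+\tfrac12(|t|-2)_+^2,$$

define

$$F_i=q+\sum_{l=0}^{i-1}s_l(\psi_l-\psi_{l+1})G_l,\qquad F=\lim_{i\to\infty}F_i.$$

The function $F_i$ is determined by the stages before $i$. Furthermore,

$$F=F_i+s_i\psi_iG_i=F_{i+1}\quad\text{on the open set }\{y\notin2Y_{i+1}\}.\tag{11}$$

**Proposition 4.** For any choice of the integers $N_i$, the function $F$ has bounded level sets, and $\nabla F$ is Lipschitz with an absolute constant $M$. If $i\ge1$ and $y\notin Y_i$, then $\nabla F_i(y,t)\ne0$.

*Proof.* Let $T_l=s_l(\psi_l-\psi_{l+1})G_l\ge0$. By (G1) and $s_l=\rho_{l+1}^2$, we have $|T_l|+\|\nabla T_l\|=O(\rho_{l+1})$, and $\nabla T_l$ is Lipschitz with an absolute constant. Each point lies in the supports of at most two of the $T_l$. Hence the gradients $\nabla F_i$ have a common Lipschitz constant $M$, and they converge uniformly to $\nabla F$. The level sets are bounded because $F\ge q$.

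Now let $y\notin Y_i$. There are two cases.

Suppose first that $\psi_l(y)=1$ and $\psi_{l+1}(y)=0$ for some $l<i$. The gradients of all cutoff functions vanish at $y$, so $\nabla F_i=\nabla q+s_l\nabla G_l$ at our point. If $t\notin I_l$, then $\partial_tG_l\ne0$, and $\partial_tq$ is zero or has the same sign. If $t\in I_l$, then $\langle\nabla_yF_i,y-c_{l+1}\rangle>0$. This follows from (G3) and the inequality $\langle\nabla_yq,y-c\rangle\ge0$ for $c\in Y_0$.

Otherwise $0<\psi_l(y)<1$ for some $1\le l\le i$. Near our point,

$$F_i=q+(1-\psi_l)s_{l-1}G_{l-1}+\psi_ls_lG_l,$$

where the last term is omitted if $l=i$. Let $e=(y-c_l)/\|y-c_l\|$. We have $\nabla_yq=0$ and $\nabla\psi_l=-\|\nabla\psi_l\|e$. Also $\langle y-c_{l+1},e\rangle>0$, because $\|c_{l+1}-c_l\|<\rho_l<\|y-c_l\|$. Thus (G1) and (G3) give

$$\langle\nabla_yF_i,e\rangle\ge(s_{l-1}-3s_l)\|\nabla\psi_l\|\ge\tfrac12s_{l-1}\|\nabla\psi_l\|>0.\tag{12}$$

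In both cases the gradient is nonzero. $\square$

**The choice of $N_i$.** Put $N_0=1$. Given $N_0,\dots,N_{i-1}$, let $\Gamma_i$ be the infimum of $\|\nabla F_i\|$ over the closed set $\{\psi_i\le\frac12\}$ and over the finitely many outcomes of the stages before $i$. Since $\|\nabla F_i(x)\|\to\infty$ as $\|x\|\to\infty$, Proposition 4 gives $\Gamma_i>0$.

By (9), $s_i$ equals $N_i^{-2/(n-1)}$ times a positive number that is already fixed. So (8) allows us to choose $N_i>N_{i-1}$ with

$$s_i\ge i\,r_{N_i}\qquad\text{and}\qquad s_i(1+C_0+6/\rho_i)\le\Gamma_i.\tag{13}$$

**Proposition 5.** There is an absolute constant $\beta>0$ such that, for all $i\ge1$,

$$y\notin2Y_{i+1}\ \text{ and }\ (-1)^it\le\tfrac12\quad\Longrightarrow\quad\|\nabla F(y,t)\|\ge\beta s_i.$$

*Proof.* If $\psi_i(y)\le\frac12$, then (11), (G1) and (13) give

$$\|\nabla F\|\ge\Gamma_i-s_i(C_0+6/\rho_i)\ge s_i.$$

Suppose that $\psi_i(y)>\frac12$. Near our point,

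$$F=q+(1-\psi_i)s_{i-1}G_{i-1}+\psi_is_iG_i.$$

Put $\omega=(1-\psi_i(y))s_{i-1}$. Then $\|\nabla F\|\ge\omega$. This is trivial if $\psi_i(y)=1$. Otherwise it follows from (10) and from (12), applied to $F_{i+1}$ with $l=i$.

The derivatives $\partial_tq$ and $\partial_tG_i$ never have opposite signs. Hence (G1) and (G2) yield

$$|\partial_tF|\ge(|t|-2)_++\tfrac12s_i\big|h'(t-(-1)^i)\big|-C_0\omega\ge\beta_0s_i-C_0\omega,$$

where

$$\beta_0=\tfrac12\inf_{t\le1/2}\big\{(|t|-2)_++|h'(t-1)|\big\}>0.$$

Together the two estimates give $(1+C_0)\|\nabla F\|\ge\beta_0s_i$. Take $\beta=\min\{1,\beta_0/(1+C_0)\}$. $\square$

Our random instance of Problem (1) is

$$f_1=\tfrac12\|\cdot\|^2,\qquad f_2=f_1-F/M.\tag{14}$$

By Proposition 4, $f_2$ is convex and has a $2$-Lipschitz gradient.

**Proposition 6.** For any method applied to (14) and any $i\ge1$, the probability that $x^{[N_i]}\in2Y_{i+1}\times\mathbb R$ is at most $2^{-i}$.

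*Proof.* Condition on the seed of the method and on the stages before $i$. For $1\le l\le N_i$ put

$$H_l=F_i+s_i\psi_i\Big(h\big(t-(-1)^i\big)-\epsilon_i\sum_{j<l}b_j(t)\Big).$$

The remaining randomness enters $H_l$ only through $J_1,\dots,J_l$. By (11), $F$ and $H_l$ agree near every point with $y\notin2Y_{i+1}$ and $t\notin2J_l$.

Consider a simulated run in which call number $l$ is answered with $H_l$ in place of $F$. If necessary, extend the method arbitrarily to inconsistent answers. Let $(y_l,t_l)$, $l\le N_i$, be the queries of this run, and let $(y_{N_i+1},t_{N_i+1})$ be its report.

The point $(y_l,t_l)$ is a function of $J_1,\dots,J_{l-1}$. Hence each of the events $y_l\in2Y_{i+1}$ and $t_l\in2J_l$ has probability at most $1/m_i$. The probability that any of them occurs is at most $2(N_i+1)/m_i\le2^{-i}$. If none occurs, induction on $l$ shows that the true run coincides with the simulated one. Its report then lies outside $2Y_{i+1}\times\mathbb R$. $\square$

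**Theorem 2.** Let $n\ge2$ and let $\{r_N\}$ satisfy (8). For every method, deterministic or randomized, there is an instance of Problem (1) with the following properties. Its level sets are bounded, $f_1=\frac12\|\cdot\|^2$, the gradient of $f_2$ is $2$-Lipschitz, and with probability one

$$\{x^{[N]}\}\text{ does not converge}\qquad\text{or}\qquad\limsup_{N\to\infty}\frac{\theta(x^{[N]})}{r_N}=\infty.$$

*Proof.* Run the method on the random instance (14). By Proposition 6 and the Borel–Cantelli lemma, almost surely $x^{[N_i]}\notin2Y_{i+1}\times\mathbb R$ for all large $i$.

Suppose that this holds and that $x^{[N]}\to(\bar y,\bar t)$. Choose a parity of $i$ for which $(-1)^i\bar t\le0$. For all large $i$ of this parity, Proposition 5 applies at $x^{[N_i]}$. Using (2) and (13), we get

$$\theta(x^{[N_i]})=\frac{\|\nabla F(x^{[N_i]})\|}{M}\ge\frac{\beta s_i}M\ge\frac\beta M\,i\,r_{N_i}.$$

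Thus the stated alternative holds almost surely with respect to the instance and the seed together. By Fubini's theorem, for some fixed instance it holds for almost every seed. $\square$

For smooth components, Theorems 1 and 2 together give an exact threshold.

**Corollary 1.** Fix $n\ge2$ and any positive sequence $\{r_N\}$. Consider the instances with bounded level sets whose components have locally Lipschitz gradients. A method whose reports converge and satisfy $\theta(x^{[N]})=O(r_N)$ on each such instance exists if and only if

$$\liminf_{N\to\infty}\ r_NN^{2/(n-1)}>0.$$

The same is true for randomized methods with almost sure guarantees.

Finally, we return to the aggregate subgradient method, in the notation of [3]. Its line search is stated there as an exact maximization, which is not an oracle operation. We therefore consider finite line searches.

**Corollary 2.** Let $n\ge10$. Run Algorithm 1 of [3] with $\varepsilon=0$ and $\sigma_1=\sigma_2=\sigma\in(0,1)$, making its free choices by fixed rules. Suppose that the line search uses $O(1+|\log\tau_k|)$ calls and returns a step $\alpha_k\ge\tau_k$ satisfying the descent inequality of its Step 7. Then the iterates fail to converge on some instance with bounded level sets and Lipschitz gradients of both components.

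*Proof.* Take any instance with bounded level sets. After $p$ reductions of the tolerances, $\tau$ and $\delta$ are both of order $\sigma^p$. Each serious step lowers $f$ by at least $c_2\tau\delta$, so $O(\sigma^{-2p})$ serious steps precede the next reduction. The subgradients used are uniformly bounded, so each inner loop takes $O((p+1)\sigma^{-2p})$ calls by [3, Proposition 3].

Thus the $p$-th reduction occurs within $O(p\sigma^{-4p})$ calls, at a point with $\theta\le\tau+\delta=O(\sigma^p)$. Reporting the latest such point gives $\theta(x^{[N]})=O(N^{-\alpha})$ for every $\alpha<\frac14$. Since $n\ge10$, we may take $\alpha>2/(n-1)$. By Theorem 2, the reports do not converge on some smooth instance. Apart from repetitions, they form a subsequence of the iterates. $\square$

## 4 Concluding remarks

With the oracle of [3], criticality of limit points can be replaced by convergence of the whole sequence to a solution, provided only that a solution exists. For $n\ge2$, the best residual exponent compatible with convergence is $2/(n-1)$. It is the same for smooth and nonsmooth components, and for deterministic and randomized methods. A convergent method with rate $O(N^{-\alpha})$ on every instance can therefore exist only when $n\le1+2/\alpha$. Beyond that dimension, fast convergent methods need additional assumptions, such as a Łojasiewicz inequality.

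The rates proved here are asymptotic, and they concern the residual rather than the distance to the limit. Algorithm 1 is not intended for large problems, and no numerical experiments were made. We leave open whether the logarithm in Theorem 1 is necessary for nonsmooth components, and whether the same guarantees can be achieved with monotonically decreasing objective values.
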